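# Functional Variance Processes With Unrestricted Error Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional variance process is defined through the logarithms of squared errors, and its definition leaves the signs of the errors open. We ask how well it can be recovered if no assumption on the signs is added. Each curve is observed at $m$ equidistant times, its mean and log-variance trajectories lie in a known smoothness ball of order two, and its standardized absolute errors are independent and half-normal. The minimax risk for a log-variance trajectory in the uniform norm is then asymptotic to $\pi/(\sqrt2\log m)$. For $n$ curves with $\log n=O(\log m)$, the covariance surface has minimax rate $n^{-1/2}+1/\log m$.

Nearly all of this difficulty lies in a choice between two values. An estimator that reports two values at each time attains the rate $(\log m/m)^{2/9}$, and no fixed number of values gives a better rate. Both optimal trajectory estimators come from one confidence band: its midline attains the sharp constant, and the true trajectory is everywhere close to one of its edges. If the signs are independent of the absolute errors, the classical rate $(\log m/m)^{2/5}$ is attained, however strongly the signs depend on each other.

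KEY WORDS: Confidence Band, Functional Data Analysis, List Estimation, Minimax Risk, Skew-Symmetric Distribution, Variance Function.

## 1. INTRODUCTION

Variances are usually estimated from squared residuals, so that the signs of the errors appear to play no role. They do enter through the fitted mean, however. The optimality theory for variance functions controls them by assuming independent, centered errors (Wang, Brown, Cai and Levine 2008; Shen, Gao, Witten and Han 2020).

For samples of curves, Müller, Stadtmüller and Yao (2006), henceforth MSY, introduced the model

$$X_{ij}=S_i(t_j)+R_{ij},\qquad \log R_{ij}^2=V_i(t_j)+W_{ij}.\tag{1}$$

Here $S$ is a smooth process, $V$ is the smooth functional variance process, $W$ is white noise and $ER_{ij}=0$. Errors of the same subject are expressly allowed to be correlated, which is natural for the seismic recordings that motivated the model. Since (1) makes the absolute errors independent given $V$, any further dependence must involve the signs.

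The proof of Theorem 1 of MSY uses that the errors are independent and centered given $(S,V)$. This holds in their example with independent fair signs, but does not follow from (1). The recent analysis of Chou and Chiou (2026), which refines the error bounds of MSY, assumes independent fair signs from the outset.

In this article we determine what can be recovered from (1) itself, for half-normal absolute errors. The variance process can be estimated consistently, but only at a logarithmic rate, and we find the exact constant for its trajectories. The data nevertheless confine each value $V_i(t)$ to two intervals of polynomially small length. The loss is caused by dependence between the sign and the size of an error. Serial dependence among the signs alone leaves the classical rate intact.

The closest earlier work concerns skew-symmetric distributions (Azzalini 1985), which arise when the sign of an error depends on its size. Ma, Genton and Tsiatis (2005), Azzalini, Genton and Scarpa (2010) and Potgieter and Genton (2013) estimate location and scale from even functions of the residuals, in the last case from cosines. We borrow this idea. The occurrence of several roots of the estimating equations is known from that work, and Hallin and Ley (2014) study the singularities at symmetry. These articles treat independent observations with constant parameters and a fixed or parametrized skewing function. Our bounds concern unknown curves and are uniform over all sign mechanisms.

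Logarithmic rates obtained by Fourier arguments also occur in the estimation of a normal null distribution (Cai and Jin 2010; Kotekal and Gao 2024). Reporting a short list of answers is an idea from robust learning (Charikar, Steinhardt and Valiant 2017). Our confidence region is defined by residual checks in the manner of Davies, Kovac and Meise (2009), and taking its midline is a device from optimal recovery (Donoho 1994).

Section 2 describes the model and Section 3 the estimators. Section 4 contains the results on trajectories (Theorem 1), on the covariance and its eigenelements (Theorem 2), on estimators with several values (Theorem 3) and on signs that are independent of sizes (Theorem 4). Applications follow in Section 5 and concluding remarks in Section 6. The estimators are specified in Appendix A.1, assumptions are listed in Appendix A.2, and proofs are in Appendix A.3.

## 2. DECOMPOSING THE ERRORS INTO SIGNS AND SIZES

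Let $t_j=j/m$, $j=1,\ldots,m$, and omit the subject index when one curve is considered. We write (1) as

$$X_j=S(t_j)+R_j,\qquad R_j=\varepsilon_j\exp\{V(t_j)/2\}A_j,\qquad \varepsilon_j\in\{-1,1\}.\tag{2}$$

The sizes $A_j$ are independent copies of $|N(0,1)|$ and are independent of $(S,V)$. Thus $W_j=\log A_j^2$. MSY center $W_j$, which shifts $V$ by a known constant and does not affect any of our results.

The trajectories $S$ and $V$ belong to a ball $\mathcal H$ of functions with a Lipschitz derivative. Apart from the requirement $ER_j=0$, the signs may depend in any way on each other, on the trajectories and on the sizes. The resulting set of laws is denoted by $\mathcal P_m$. The covariance surface of $V$ is $G_V$, with eigenvalues $\rho_1\ge\rho_2\ge\ldots$ and eigenfunctions $\psi_k$.

Presmoothing can fail in this model. If all signs of a subject equal one fair sign $\tau$, drawn independently of everything else, a local average estimates $S+\tau(2/\pi)^{1/2}e^{V/2}$ rather than $S$.

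Some restriction on the law of the sizes is unavoidable. Suppose for a moment that $A_j$ is uniform on $[0,1]$. A subject with $S=0$, $V=-\log2$ and independent fair signs produces independent observations that are uniform on $[-2^{-1/2},2^{-1/2}]$. So does a subject with $S=-\tau2^{-1/2}$, $V=\log2$ and all signs equal to $\tau$. A population of the first type has $G_V=0$, whereas an equal mixture of both types has $G_V=(\log2)^2$. The data cannot distinguish the two for any $n$ and $m$.

## 3. ESTIMATION OF MODEL COMPONENTS

For a candidate pair $(s,v)\in\mathcal H^2$, form the residuals

$$z_j=\{X_j-s(t_j)\}\exp\{-v(t_j)/2\}.$$

At the true pair $|z_j|=A_j$, so every even function of the residuals has a known distribution. The procedure has three steps.

1. Retain all candidates whose residuals pass three checks. These involve cosines with varying frequencies, an extreme local quantile, and local second and fourth moments; see (T1)–(T3) in Appendix A.1. Call the retained set $\mathcal C$.

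2. Form the envelopes and the midline
$$\underline V(t)=\min_{(s,v)\in\mathcal C}v(t),\qquad \overline V(t)=\max_{(s,v)\in\mathcal C}v(t),\qquad \hat V=(\underline V+\overline V)/2.$$
Define $\hat S$ from the first components in the same way.

3. Let $\hat G_V$ be the empirical covariance of $\hat V_1,\ldots,\hat V_n$, with eigenvalues $\hat\rho_k$ and eigenfunctions $\hat\psi_k$.

If the signs are independent of the sizes, certain odd functions of the residuals are centered as well. Adding the corresponding check (T4) gives a smaller set $\mathcal C^*$, with midlines $\hat S^*$ and $\hat V^*$.

## 4. ASYMPTOTIC RESULTS

Limits are taken as $m\to\infty$, and infima extend over all estimators. Conditions (A1)–(A3), stated in Appendix A.2, define $\mathcal P_m$.

**Theorem 1.** *Under conditions (A1)–(A3),*

$$\inf_{\tilde V}\sup_{\mathcal P_m}E\|\tilde V-V\|_\infty=\frac{\pi+o(1)}{\sqrt2\,\log m},\qquad \inf_{\tilde S}\sup_{\mathcal P_m}E\|(\tilde S-S)e^{-V/2}\|_\infty=\frac{\pi+o(1)}{2(\log m)^{1/2}}.$$

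*These risks are attained by $\hat V$ and $\hat S$.*

The constant for $V$ combines two limits of resolution. If two centers are a distance $\delta$ apart, the cosines of their residuals cancel at frequency $\pi/\delta$. At unit scale this can be detected once $\delta$ exceeds $\pi(\log m)^{-1/2}$. Moving the center by $\delta$ changes an extreme absolute residual, which has size $(2\log m)^{1/2}$, by at most $\delta$. The ratio of these quantities bounds the uncertainty in $V/2$. The lower bound shows that the two limits can be reached simultaneously.

The least favorable errors are not conspicuous. Given $V$ they are exchangeable, each is exactly normal, and their correlations are $O(1/\log m)$.

The next result shows that pooling polynomially many subjects does not remove the logarithm. Eigenfunctions are compared in $L^2$, up to sign.

**Theorem 2.** *Under conditions (A1)–(A3), there are constants $c,C>0$ such that, for all large $m$ and all $n$, uniformly over $\mathcal P_m$,*

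$$E\|\hat G_V-G_V\|_2+E\sup_k|\hat\rho_k-\rho_k|\le C\left(n^{-1/2}+1/\log m\right).$$

*Over the laws with $\rho_1-\rho_2\ge1/8$, the same bound holds for the risk of $\hat\psi_1$. Over these laws, the minimax risk for each of $G_V$, $\rho_1$ and $\psi_1$ is at least $c\{n^{-1/2}+1/\log(nm)\}$.*

The bounds match when $\log n=O(\log m)$. This covers the asymptotic setting of MSY, whose conditions (A2.3) and (A2.5) imply $n=o(m^4)$.

We now allow an estimator to report $K$ values at each time, and define

$$\mathcal R_K(m)=\inf_{\tilde V^{(1)},\ldots,\tilde V^{(K)}}\ \sup_{\mathcal P_m}\ E\sup_{t\in[0,1]}\ \min_{k\le K}|\tilde V^{(k)}(t)-V(t)|.$$

Theorem 1 gives $\mathcal R_1(m)$. One additional value changes the rate from logarithmic to polynomial.

**Theorem 3.** *Under conditions (A1)–(A3), there is a constant $B$ such that, with probability $1-O(m^{-1})$ uniformly over $\mathcal P_m$,*

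$$\min\{|\overline V(t)-V(t)|,\ |\underline V(t)-V(t)|\}\le B(\log m/m)^{2/9}\quad\text{for all }t\in[0,1].\tag{3}$$

*Moreover, $\mathcal R_K(m)\asymp(\log m/m)^{2/9}$ for every fixed $K\ge2$.*

The number two can be understood from a single random variable $X$ with third and fourth cumulants $\kappa_3,\kappa_4$. With $d=s-EX$,

$$E(X-s)^4-3\{E(X-s)^2\}^2=\kappa_4-4\kappa_3d-2d^4.$$

This function is strictly concave, so $|X-s|$ can be half-normal for at most two centers $s$. For curves with arbitrary signs there is no common distribution to which this argument could be applied. Lemma 4 replaces it by an algebraic identity that holds for each observation separately.

The lower bounds in Theorems 1 and 3 are Bayes bounds under a single law in $\mathcal P_m$. They therefore remain valid for estimators that know this law or use the other subjects.

Our last result locates the source of the slow rates. Condition (A4) makes the sizes independent of the signs, but still permits constant, periodic or otherwise dependent sign sequences.

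**Theorem 4.** *Under conditions (A1)–(A4), uniformly over all such laws,*

$$E\|\hat S^*-S\|_\infty+E\|\hat V^*-V\|_\infty=O\{(\log m/m)^{2/5}\}.$$

This is the optimal uniform rate for a twice differentiable regression function with independent errors (Stone 1982).

## 5. APPLICATIONS

Throughout this section we assume (A1)–(A3).

### 5.1 Discrimination

MSY use variance trajectories to distinguish earthquakes from explosions. Suppose the trajectories of two groups lie in known subsets of $\mathcal H$ at uniform distance $D$, and fix $\alpha\in(0,1)$.

If $D\ge(1+\alpha)\sqrt2\pi/\log m$, assigning a curve to the subset nearest to $\hat V$ has error probability $O(m^{-1})$, by Lemmas 1 and 2. On the other hand, Lemma 3 provides two groups at distance at least $(1-\alpha)\sqrt2\pi/\log m$ for which the average error probability of the best classifier tends to $1/2$. The threshold for discrimination is thus $\sqrt2\pi/\log m$.

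### 5.2 Confidence regions

The band $[\underline V,\overline V]$ has simultaneous coverage $1-O(m^{-1})$ and width at most $(\sqrt2\pi+o(1))/\log m$. This width cannot be improved over $\mathcal P_m$. A band with coverage $1-\alpha$, $\alpha<1/2$, must contain both hypotheses in the proof of Theorem 1 with probability at least $1-2\alpha-o(1)$ under either of them.

By (3), however, the interior of the band may be discarded. Two strips along its edges retain coverage $1-O(m^{-1})$ and have total area $O\{(\log m/m)^{2/9}\}$.

## 6. DISCUSSION AND CONCLUSIONS

For half-normal sizes, the definition of a functional variance process suffices for consistent recovery, but not for recovery at a polynomial rate. A polynomial rate requires either an assumption on the signs, such as (A4), or the willingness to report two values. The edge that is close to the truth may change with $t$.

Our estimators use the radius of $\mathcal H$ and involve optimization over an infinite-dimensional set. Their tuning serves the asymptotic proofs, and we have not developed a practical algorithm. Two theoretical questions remain open: the covariance rate when $n$ grows faster than every power of $m$, and the rates for other laws of the sizes.

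## Appendix

### A.1 Estimation procedures

Put

$$L=\log m,\qquad h=(L/m)^{1/9},\qquad r=h^2,\qquad b=(L/m)^{1/5}.$$

A *block* is a set of consecutive indices. Let $k_m=\lfloor m/L^2\rfloor$ and $\ell_m=\lceil L^3\rceil$, and define $Q$ by $k_mP(A_1>Q)=\ell_m$. Then $Q\sim(2L)^{1/2}$. With a sufficiently large absolute constant $C_1$, the checks are as follows.

(T1) For all real $u_1,\ldots,u_m$ with $|u_m|+\sum_{j<m}|u_{j+1}-u_j|\le L$,
$$\Big|\sum_j\{\cos(u_jz_j)-e^{-u_j^2/2}\}\Big|\le9Lm^{1/2}.$$

(T2) In every block of $k_m$ indices, the $\ell_m$-th largest $|z_j|$ is within $1/L$ of $Q$.

(T3) Over every block of at most $mh$ indices, the sums of $z_j^2-1$ and of $z_j^4-3$ are at most $C_1mh^5$ in absolute value.

(T4) Over every block of at most $mb$ indices, the sums of $g_1(z_j)$ and of $g_2(z_j)$ are at most $C_1mb^3$ in absolute value, where
$$g_1(z)=z^5-8z^3+8z,\qquad g_2(z)=z^4-4z^2+1.$$

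The set $\mathcal C$ is defined by (T1)–(T3), and $\mathcal C^*$ by (T1)–(T4). If a set is empty, its envelopes are taken to be zero. The checks are closed conditions on the data and the candidate, and $\mathcal H$ is compact in the uniform norm. Hence the envelopes are attained and measurable.

### A.2 Assumptions and Notations

Fix a known constant $C_0\ge1$. Let $\mathcal H$ consist of the functions $f$ on $[0,1]$ such that $|f|\le C_0$, $|f'|\le C_0$ and $f'$ is Lipschitz with constant $C_0$.

(A1) $S,V\in\mathcal H$ almost surely.

(A2) $A_1,\ldots,A_m$ are independent, distributed as $|N(0,1)|$, and independent of $(S,V)$.

(A3) Subjects are independent and identically distributed, and $ER_j=0$ for all $j$.

The following condition is used only for Theorem 4.

(A4) $(A_1,\ldots,A_m)$ is independent of $(S,V,\varepsilon_1,\ldots,\varepsilon_m)$.

Constants $c,C>0$ depend only on $C_0$ and may change from line to line. Constants $c_K,C_K$ may also depend on $K$. Throughout, $m$ is sufficiently large.

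We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density, $\phi=\phi_1$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The *fold* of a function $p$ about $s$ is the function $y\mapsto\{p(s+y)+p(s-y)\}/2$.

All lower bounds use the following construction. Given $s,v\in\mathcal H$, let the $X_j$ be independent, with densities whose folds about $s(t_j)$ equal $\phi_{\sigma_j}$, where $\sigma_j=e^{v(t_j)/2}$. Then (2), (A1) and (A2) hold with $(S,V)=(s,v)$.

Now multiply $S$, all errors and all observations of the subject by one independent fair sign $\tau$. This preserves $V$, (A1) and (A2), and it makes each $R_j$ exactly normal with mean zero. Revealing $\tau$ can only help an estimator. It therefore suffices to prove the lower bounds before this multiplication.

### A.3 Proofs

**Lemma 1.** *Uniformly over $\mathcal P_m$, $P\{(S,V)\in\mathcal C\}=1-O(m^{-1})$. Under (A4), the same holds for $\mathcal C^*$.*

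*Proof of Lemma 1.* Checks (T1)–(T3) at the true pair involve only the $A_j$.

Let $U$ be the supremum of the left side in (T1), and let $\xi_j$ be independent fair signs. The contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) states that applying 1-Lipschitz functions that vanish at zero to the coordinates increases $E\sup_y|\sum\xi_jy_j|$ by at most a factor of two. Symmetrization, contraction, summation by parts and Doob's inequality give

$$EU\le4E\sup_u\Big|\sum_j\xi_jA_ju_j\Big|\le4L\,E\max_k\Big|\sum_{j\le k}\xi_jA_j\Big|\le8Lm^{1/2}.$$

Changing one $A_j$ changes $U$ by at most 2. By the bounded differences inequality, (T1) fails with probability at most $e^{-L^2/2}$.

The hazard rate of $A_1$ at $x$ is at least $x$. In a block of $k_m$ indices, the expected number of exceedances of $Q+1/L$ is therefore at most $\ell_m(1-cL^{-1/2})$, and that of $Q-1/L$ is at least $\ell_m(1+cL^{-1/2})$. By Chernoff's bounds, (T2) fails with probability at most $2me^{-cL^2}$.

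Next, let $Y_j$ be a polynomial in $A_j$ of degree at most five, with nonrandom, uniformly bounded coefficients. Let $N\ge m^{1/2}$. Truncate at $A_j\le L$, apply Bernstein's inequality, and take a union bound over blocks. With probability $1-O(m^{-1})$,

$$\Big|\sum_{j\in I}(Y_j-EY_j)\Big|\le C(NL)^{1/2}\quad\text{for all blocks $I$ with }|I|\le N.\tag{4}$$

Since $(mhL)^{1/2}=mh^5$, this gives (T3).

Under (A4), condition on $(S,V,\varepsilon)$. As $EA_1^3=2EA_1$ and $EA_1^5=8EA_1$, both $g_1(\varepsilon_jA_j)$ and $g_2(\varepsilon_jA_j)$ are centered. Since $(mbL)^{1/2}=mb^3$, (4) gives (T4). ∎

**Lemma 2.** *If $(s,v)$ and $(\tilde s,\tilde v)$ satisfy (T1) and (T2), then, uniformly in the data, the candidates and $t$,*

$$|s(t)-\tilde s(t)|\le\frac{\pi+o(1)}{L^{1/2}}\,e^{\min\{v(t),\tilde v(t)\}/2},\qquad |v(t)-\tilde v(t)|\le\frac{\sqrt2\pi+o(1)}{L}.$$

*Proof of Lemma 2.* Write $d=s-\tilde s$, $\sigma=e^{v/2}$ and $\tilde\sigma=e^{\tilde v/2}$, and assume $\sigma(t)\le\tilde\sigma(t)$. Choose a block $I$ of $k_m$ indices with $|t_j-t|\le2L^{-2}$. On $I$, the functions $d,\sigma,\tilde\sigma$ differ from their values at $t$ by $O(L^{-2})$.

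For the first bound we may assume $|d(t)|\ge\sigma(t)L^{-1/2}$. For $j\in I$ set

$$u_j=\pi\sigma(t_j)/d(t_j),\qquad \tilde u_j=\pi\tilde\sigma(t_j)/d(t_j),$$

and set both to zero elsewhere. These sequences have supremum and total variation $O(L^{1/2})$, so they are admissible in (T1).

For $j\in I$ we have $\tilde u_j\tilde z_j-u_jz_j=\pi$, and the two cosines cancel. Adding the two inequalities (T1) yields

$$\sum_{j\in I}\big(e^{-u_j^2/2}+e^{-\tilde u_j^2/2}\big)\le18Lm^{1/2}.$$

Hence $u_j^2\ge(1-o(1))L$ for some $j\in I$, which proves the first bound.

By (T2), the $\ell_m$-th largest value of $|X_j-s(t_j)|$ in $I$ is $\sigma(t)Q+O(1/L)$, and similarly for $\tilde s$. These two order statistics differ by at most $\max_I|d(t_j)|$. Thus

$$\{\tilde\sigma(t)-\sigma(t)\}Q\le(\pi+o(1))\,\sigma(t)L^{-1/2}.$$

The second bound follows from $\tilde v-v\le2(\tilde\sigma/\sigma-1)$ and $Q\sim(2L)^{1/2}$. ∎

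The next lemma shows that both inequalities can hold with asymptotic equality at once.

**Lemma 3.** *Fix $0<\alpha\le1/2$, and put*

$$\delta=(1-\alpha)\pi(\log N)^{-1/2},\qquad q=(1+\alpha)(2\log N)^{1/2}.$$

*For $1+\delta/(2q)\le\sigma\le1+\delta/q$ there are densities $p_0,p_1$ such that the fold of $p_0$ about $0$ is $\phi$, the fold of $p_1$ about $\delta$ is $\phi_\sigma$, and $H^2(p_0,p_1)=o(1/N)$ as $N\to\infty$, uniformly in $\sigma$.*

*Proof of Lemma 3.* By Poisson summation,

$$\Pi_\sigma(x):=\sum_{k\in\mathbb Z}\phi_\sigma(x+2k\delta)=\frac1{2\delta}\Big\{1+2\sum_{l\ge1}e^{-\sigma^2\pi^2l^2/(2\delta^2)}\cos(\pi lx/\delta)\Big\}.$$

The function $\omega(x)=\Pi_\sigma(x+\delta)/\Pi_1(x)$ is even and $2\delta$-periodic. It satisfies $\|\omega-1\|_\infty=O(e^{-\pi^2/(2\delta^2)})=o(N^{-1/2})$. Define

$$f(x)=2\sum_{k\ge0}\{\omega(x)\phi(x+2k\delta)-\phi_\sigma(x+(2k+1)\delta)\}.\tag{5}$$

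By the choice of $\omega$, the same sum over all $k\in\mathbb Z$ vanishes. Therefore also

$$f(x)=2\sum_{k\ge0}\{\phi_\sigma(x-(2k+1)\delta)-\omega(x)\phi(x-(2k+2)\delta)\}.\tag{6}$$

Use (5) at $x$ and (6) at the reflected point. The sums telescope, giving

$$f(x)+f(-x)=2\omega(x)\phi(x),\qquad f(x)+f(2\delta-x)=2\phi_\sigma(x-\delta).\tag{7}$$

We next bound the negative part $f_-$. For $x\le0$, each term in (6) has the form $\phi_\sigma(y)-\omega\phi(y+\delta)$ with $y\ge\delta$. It is positive, because $\delta q>3$ and

$$\log\frac{\phi_\sigma(y)}{\omega\phi(y+\delta)}\ge\frac32\delta^2-\frac\delta q-\|\log\omega\|_\infty>0.$$

For $x\ge0$, each term in (5) has the form $\omega\phi(y)-\phi_\sigma(y+\delta)$ with $y\ge0$. It is nonnegative when $y\le q$, since then $(y+\delta)/\sigma\ge y$, while $\log\sigma\ge\|\log\omega\|_\infty$. Consequently,

$$\int f_-\le2\int_q^\infty\Big(1+\frac y{2\delta}\Big)\phi_\sigma(y+\delta)\,dy\le C\delta^{-1}e^{-q^2/(2\sigma^2)}=o(1/N).$$

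Finally, set

$$p_0=\min(f_+/\omega,\ 2\phi),\qquad p_1=\min\{f_+,\ 2\phi_\sigma(\cdot-\delta)\}.$$

If two numbers add up to $T\ge0$, so do their projections onto $[0,T]$. By (7), $p_0$ and $p_1$ thus have the required folds, and in particular they are densities. Also by (7),

$$\|\omega p_0-f\|_1=\|p_1-f\|_1=2\int f_-.$$

Hence $H^2(p_0,p_1)\le2\|\omega-1\|_\infty^2+8\int f_-=o(1/N)$. ∎

*Proof of Theorem 1.* If $(S,V)\in\mathcal C$, each midline is within half the width of its band from the truth. Lemmas 1 and 2 give the upper bounds, since the losses are bounded on the complementary event.

For the lower bounds, apply Lemma 3 with $N=m$ and $\sigma=1+\delta/q$. Compare the constant trajectories $(S,V)=(0,0)$ and $(\delta,2\log\sigma)$, with independent observations from $p_0$ and $p_1$, respectively. The total variation distance $\Delta$ between the two laws of the data tends to zero.

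By the triangle inequality, the average of the two risks is at least $(1-\Delta)\log\sigma$ for $V$, and at least $(1-\Delta)\delta/(2\sigma)$ for $S$. As

$$\log\sigma\sim\frac{1-\alpha}{1+\alpha}\cdot\frac{\pi}{\sqrt2L},$$

letting $\alpha\to0$ completes the proof. ∎

To verify the remark on correlations after Theorem 1, let $\mu_a$ be the mean of $p_a$. Both densities have bounded fourth moments, so their first two moments agree up to $o(m^{-1/2})$. Comparing second moments about $\delta$ gives $1-2\delta\mu_0+\delta^2=\sigma^2+o(m^{-1/2})$. Hence $\mu_0$ and $\mu_1-\delta$ are $O(L^{-1/2})$. After multiplication by $\tau$, the error covariances are the squares of these quantities.

*Proof of Theorem 2.* All $V_i$ and $\hat V_i$ are bounded by $C_0$. Thus $\hat G_V$ differs from the empirical covariance of the $V_i$ by at most $Cn^{-1}\sum_i\|\hat V_i-V_i\|_\infty$. The latter covariance has $L^2$ risk $O(n^{-1/2})$, so Theorem 1 gives the bound for $\hat G_V$.

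The remaining upper bounds follow from the perturbation inequalities (Bosq 2000, Lemmas 4.2 and 4.3)

$$\sup_k|\hat\rho_k-\rho_k|\le\|\hat G_V-G_V\|_2,\qquad \min_\pm\|\hat\psi_1\pm\psi_1\|_2\le\frac{2\sqrt2\,\|\hat G_V-G_V\|_2}{\rho_1-\rho_2}.$$

For the logarithmic lower bound, use Lemma 3 with $N=nm$ and $\alpha=1/2$. Put $\sigma(t)=1+(1+t)\delta/(2q)$ and $v=2\log\sigma$. Under both hypotheses, a subject has $(S,V)=(0,1)$ and independent normal errors with probability $1/2$. Otherwise it has $(S,V)=(0,0)$ under the first hypothesis and $(\delta,v)$ under the second. In that case $X_j$ is drawn from the corresponding density of Lemma 3 with $\sigma=\sigma(t_j)$.

The squared Hellinger distance between the two samples is at most $nm\cdot o(1/N)=o(1)$. The two covariances are

$$1/4\qquad\text{and}\qquad\{1-v(s)\}\{1-v(t)\}/4.$$

Both have rank one and satisfy the gap condition. As $v$ and $v'$ are of exact order $1/\log N$, the covariances, their eigenvalues and their eigenfunctions each differ by at least $c/\log N$. The two-point bound applies.

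For the term $n^{-1/2}$, take $S=0$, independent normal errors and

$$V(t)=\xi\{1/2+\xi'\sqrt3(2t-1)/8\}.$$

Here $\xi,\xi'$ are independent signs with means $0$ and $\theta$. In the orthonormal basis $\{1,\sqrt3(2t-1)\}$, the covariance has diagonal entries $1/4$ and $1/64$ and off-diagonal entry $\theta/16$. The gap exceeds $1/8$, and all three targets have nonzero derivatives with respect to $\theta\in[1/2,5/8]$. The values $\theta=1/2$ and $\theta=1/2+n^{-1/2}/8$ give samples whose total variation distance is bounded away from one, even if the $V_i$ are observed. ∎

The key step for Theorem 3 is that three separated candidates cannot all be retained.

**Lemma 4.** *There is a constant $B$ such that no three candidates $(s_a,v_a)$, $a=1,2,3$, that satisfy (T3) have $|v_a(t_0)-v_{a'}(t_0)|\ge Br$ for all $a\ne a'$ at some $t_0$.*

*Proof of Lemma 4.* Suppose such candidates exist. The constants below do not depend on $B$. Put $w_a=e^{v_a}$ and

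$$E_{aj}=\{X_j-s_a(t_j)\}^2-w_a(t_j),\qquad F_{aj}=\{X_j-s_a(t_j)\}^4-3w_a(t_j)^2.$$

Consider a block $I$ of at most $mh$ indices, and weights $\nu_j$ whose supremum and total variation on $I$ are at most $C$. By (T3) and summation by parts,

$$\Big|\sum_{j\in I}\nu_jE_{aj}\Big|+\Big|\sum_{j\in I}\nu_jF_{aj}\Big|\le Cmh^5.\tag{8}$$

*Step 1: separated variances require separated centers.* Fix $t$ and take a block of $\lceil mr\rceil$ indices with $|t_j-t|\le2r$. By (8), the average of $\{X_j-s_a(t_j)\}^2$ over this block is $w_a(t)+O(r+h^5/r)=w_a(t)+O(r)$. The root mean squares for two candidates differ by at most $|s_a(t)-s_{a'}(t)|+O(r)$. Therefore

$$|w_a(t)-w_{a'}(t)|\le C\{|s_a(t)-s_{a'}(t)|+r\}.\tag{9}$$

*Step 2: separation on an interval.* Take an interval of length $h$ in $[0,1]$ with endpoint $t_0$. On it, each difference $v_a-v_{a'}$ is within $C_0r$ of its tangent at $t_0$.

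If this tangent has modulus below $Br/16$ somewhere on the interval, its slope has modulus at least $15Br/(16h)$. The set where this happens is therefore an interval of length at most $2h/15$. Removing three such sets leaves at most four intervals, of total length at least $3h/5$.

For $B\ge32C_0$ we obtain an interval $J_1$ of length $3h/20$ on which all three differences $|v_a-v_{a'}|$ are at least $Br/32$. If $B$ is large, (9) yields

$$|w_a-w_{a'}|\ge cBr,\qquad |s_a-s_{a'}|\ge r\qquad\text{on }J_1.\tag{10}$$

By continuity, we may label the candidates so that $s_1<s_2<s_3$ throughout $J_1$.

Let $J$ be the middle third of $J_1$, of length $l=h/20$. For $g=s_2-s_1$ or $g=s_3-s_2$ and $t\in J$,

$$0\le g(t\pm l)\le g(t)\pm lg'(t)+C_0l^2.$$

With (10), this gives $|g'|/g\le1/l+C_0l/r\le C/h$. It follows that

$$p=(s_3-s_2)/(s_3-s_1)\in(0,1)$$

has total variation at most $C$ on $J$.

*Step 3: an identity free of the data.* On $J$, define

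$$(\beta_1,\beta_2,\beta_3)=(p,-1,1-p),\qquad D=s_3-s_1,\qquad \Lambda=p(1-p)D^2,\qquad \Sigma=\sum_{a<a'}(s_a-s_{a'})^2.$$

Since $s_1=s_2-(1-p)D$ and $s_3=s_2+pD$, expansion in powers of $x-s_2$ shows that, for all real $x$,

$$\sum_a\beta_a(x-s_a)^2=\Lambda,\qquad \sum_a\beta_a(x-s_a)^4=\Lambda\Big\{2\sum_a(x-s_a)^2-\frac\Sigma2\Big\}.$$

Take $x=X_j$, evaluate all functions at $t_j$, and write $d_a=w_a-w_2$. The two identities give

$$\sum_a\{(2\Lambda+6w_2\beta_a)E_{aj}-\beta_aF_{aj}\}=3pd_1^2+3(1-p)d_3^2-2\Lambda(d_1+d_3)+\frac{\Lambda\Sigma}2.\tag{11}$$

The right side does not involve $X_j$. To bound it from below, note that

$$2\Lambda|d_1|\le2pd_1^2+\tfrac12p(1-p)^2D^4,\qquad 2\Lambda|d_3|\le2(1-p)d_3^2+\tfrac12p^2(1-p)D^4.$$

The two terms in $D^4$ add up to $\Lambda D^2/2\le\Lambda\Sigma/2$. By (10), the right side of (11) is thus at least

$$pd_1^2+(1-p)d_3^2\ge cB^2h^4.$$

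Now sum (11) over $t_j\in J$. The right side contributes at least $cB^2mh^5$. By Step 2 and (8), the left side contributes at most $Cmh^5$. This is a contradiction for large $B$. ∎

*Proof of Theorem 3.* Suppose $(S,V)\in\mathcal C$ and (3) fails at some $t$. Then the true pair and the two candidates attaining $\underline V(t)$ and $\overline V(t)$ contradict Lemma 4. Together with Lemma 1, this proves (3) and $\mathcal R_K(m)\le Cr$ for $K\ge2$.

For the lower bound we construct $K+1$ nearly indistinguishable hypotheses in each of many windows. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Choose $M=\lfloor h^{-1/2}\rfloor$ disjoint windows of length $h^{1/2}$, with midpoints $t^{(l)}$.

In window $l$, for $a\in\{0,\ldots,K\}$ and a small constant $\kappa\in(0,1)$, set

$$s(t)=ar^{2/3}\chi\Big(\frac{t-t^{(l)}}{h^{1/2}}\Big),\qquad \gamma(t)=\kappa r^{1/3}\chi\Big(\frac{t-t^{(l)}}h\Big),\qquad \sigma^2=1+s^2-2\gamma s.$$

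Take $S=s$ and $V=\log\sigma^2$. Outside the windows, take $S=V=0$ and independent normal errors.

Since $\gamma s=a\kappa r\chi\{(t-t^{(l)})/h\}$, both trajectories lie in $\mathcal H$ if $\kappa$ is small, for every choice of $a$ in each window. Moreover $V(t^{(l)})=-2a\kappa r+o(r)$, so its $K+1$ possible values are more than $\kappa r$ apart.

At a design point, consider the density

$$p(x)=\phi(x)[1+\max\{-1,\min(1,\gamma x)\}],$$

which does not depend on $a$. Its fold $\bar p$ about $s$ is positive. Under hypothesis $a$, draw the observation from

$$p_a(x)=p(x)\,\phi_\sigma(x-s)/\bar p(x-s).$$

This density has fold $\phi_\sigma$ about $s$, and $H(p_a,p)=H(\phi_\sigma,\bar p)$.

Let $\bar g$ be the fold of $\phi(x)(1+\gamma x)$ about $s$. As $\gamma\le r^{1/3}$, we have $\|\bar p-\bar g\|_1=O(m^{-2})$. The Fourier transform of $\bar g$ is

$$e^{-u^2/2}\{\cos(us)+\gamma u\sin(us)\}=e^{-\sigma^2u^2/2}\sum_{k\ge0}e_ku^{2k},$$

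where $e_0=1$, and $e_1=0$ by the choice of $\sigma$.

Put $\Gamma=s^2+2\gamma s$. The series $\sum e_ku^{2k}$ is dominated coefficientwise by $e^{\Gamma u^2/2}(1+\gamma su^2)e^{s^2u^2/2}$, and hence by $e^{\Gamma u^2}$. Thus $|e_k|\le\Gamma^k/k!$.

The derivatives $\phi_\sigma^{(2k)}$ are orthogonal in $L^2(1/\phi_\sigma)$, with squared norms $(2k)!\,\sigma^{-4k}$. Therefore

$$\int\frac{(\bar g-\phi_\sigma)^2}{\phi_\sigma}\le\sum_{k\ge2}\binom{2k}k\Big(\frac\Gamma{\sigma^2}\Big)^{2k}\le C\Gamma^4.$$

Passing through the positive part of $\bar g$ gives $H^2(p_a,p)\le C\Gamma^4+O(m^{-2})$. Summing over the design points of one window,

$$\sum_jH^2(p_{a},p)\le C_K(mr^{16/3}+\kappa^4mhr^4)+o(1)=C_K\kappa^4L+o(1).\tag{12}$$

For $K+1$ nonnegative numbers, the arithmetic mean exceeds the geometric mean by at most $C_K(\sqrt{\max}-\sqrt{\min})^2$, by homogeneity and Taylor expansion. At each design point this implies

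$$\int\prod_ap_a^{1/(K+1)}\ge1-C_K\sum_aH^2(p_a,p).$$

Let $P_a$ be the joint density of the observations in one window. Multiplying over design points and using (12), we find $\int\prod_aP_a^{1/(K+1)}\ge c_Km^{-C_K\kappa^4}$. By Hölder's inequality, this integral is at most

$$\Big(\int\min_aP_a\Big)^{1/(K+1)}(K+1)^{K/(K+1)}.$$

For small $\kappa$ we conclude that $\int\min_aP_a\ge m^{-1/20}$.

Choose $a$ uniformly and independently in the $M$ windows. These choices remain independent under the posterior. A list of $K$ numbers must miss at least one possible value of $V(t^{(l)})$ by more than $\kappa r/2$. The probability that the reported lists are within $\kappa r/2$ of the truth at all midpoints is therefore at most

$$\prod_{l=1}^M\Big(1-\frac1{K+1}\int\min_aP_a\Big)\le\exp\Big\{-\frac{Mm^{-1/20}}{K+1}\Big\}.$$

This tends to zero, because $M\sim(m/L)^{1/18}$. Hence $\mathcal R_K(m)\ge c_Kr$. ∎

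*Proof of Theorem 4.* Write $\eta_j=\varepsilon_jA_j$ and condition on $(S,V,\varepsilon)$. For either value of $\varepsilon_j$, the half-normal moments give

$$E\big(g_1(\eta_j),\,g_1'(\eta_j),\,\eta_jg_1'(\eta_j)\big)=(0,-1,0),\qquad E\big(g_2(\eta_j),\,g_2'(\eta_j),\,\eta_jg_2'(\eta_j)\big)=(0,0,4).\tag{13}$$

We work on the event that $(S,V)\in\mathcal C^*$ and that (4) holds, with $N=mb$, for these six sequences and for $A_j^5$. This event has probability $1-O(m^{-1})$.

Take any $(s,v)\in\mathcal C^*$ and put

$$d=(S-s)e^{-v/2},\qquad f=e^{(V-v)/2}-1,\qquad M=\max(\|d\|_\infty,\|f\|_\infty).$$

Its residuals are $z_j=\eta_j+d(t_j)+f(t_j)\eta_j$, and $M=o(1)$ by Lemma 2. We show that $M\le Cb^2$, and may assume $M\ge b^2$.

The derivatives of $d$ and $f$ are Lipschitz with constant $C$. They are therefore bounded by $2M/b+Cb\le CM/b$. So there is an interval $J$ of length $cb$ on which one of $d,f$ has constant sign and modulus at least $M/2$, and on which both have total variation at most $CM$.

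For $g=g_1,g_2$, Taylor expansion gives

$$g(z_j)=g(\eta_j)+d(t_j)g'(\eta_j)+f(t_j)\eta_jg'(\eta_j)+O\{M^2(1+A_j^5)\}.$$

Sum over $t_j\in J$, and use (13), (4) and summation by parts. This yields

$$\sum_Jg_1(z_j)=-\sum_Jd(t_j)+O(mb^3+M^2mb),\qquad \sum_Jg_2(z_j)=4\sum_Jf(t_j)+O(mb^3+M^2mb).$$

Both left sides are $O(mb^3)$ by (T4). Hence $M\le C(b^2+M^2)$, and $M\le Cb^2$ follows from $M=o(1)$.

Every member of $\mathcal C^*$ is thus uniformly within $Cb^2$ of $(S,V)$, and so are the midlines. The complementary event contributes $O(m^{-1})$ to the risk. ∎
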